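# Counting Bases Without Learning Them: The Sample Complexity of Basis Selection for Function Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

A function encoder represents a family of tasks with a few learned basis functions. Low et al. (2025) choose their number by training a basis and thresholding its cumulative explained variance. We determine how many tasks any rule needs in order to estimate that quantity. Suppose the tasks lie in the span of $D$ known orthonormal features, the labels are bounded, the total variance is bounded below, and each task is observed at $m$ random inputs. For large $r$, $D$ at least a constant multiple of $r$, and $2\le m\le\sqrt{rD}/\log^2r$, estimating the fraction of variance explained by the best $r$ basis functions to a fixed small accuracy takes

$$\Theta\Big(\frac{r^2D}{m^2\log^4r}\Big)$$

tasks in the worst case. The lower bound uses noiseless functions on $D$ points. Below the threshold, no method distinguishes families in which $r$ functions explain 99% of the variance from families in which $\Omega(D)$ functions explain at most 1%. The upper bound comes from an unbiased determinant and needs no eigengap or incoherence condition. In the same range, learning a useful basis takes more tasks by a factor of order at least $(1+m/r)\log^4r$.

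## 1 Introduction

Choosing the size of a representation trades accuracy against cost. For function encoders (Ingebrand et al., 2025), the number of basis functions controls both the inference time and the known generalization bounds. Low et al. (2025) give two algorithms for choosing it, progressive training and train-then-prune. Both fit a basis to $N$ training tasks and keep enough functions for the cumulative explained variance (CEV) to reach a threshold such as 99%. The authors leave a criterion with guarantees as an open direction.

We study how much data such a criterion needs. When each task is observed at few inputs, its fitted coefficients are inaccurate, and their spectrum need not resemble that of the task family. A better estimator might correct this. It might also skip training, since the size of a basis is much less information than the basis itself.

Our results determine the limit of both improvements at fixed accuracy. For tasks in a $D$-dimensional feature space with $m$ samples each, the relevant quantity is

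$$\rho=m\sqrt{N/D}.$$

Learning a basis of size $r$ requires $\rho\gtrsim r$ in the worst case. Once $N$ and $D$ exceed a constant multiple of $r$, deciding whether such a basis exists becomes possible at $\rho\asymp r/\log^2r$, and no earlier.

We make three contributions, all for bounded labels, fixed accuracy, and total variance bounded below. (1) We show that, for large $r$, every selection rule needs $\Omega(r^2D/(m^2\log^4r))$ tasks on a domain of $D$ points, even to tell whether $r$ or $\Omega(D)$ basis functions are required. (2) For any known orthonormal features, we estimate the first $r$ values of the CEV curve from $O(r+r^2D/(m^2\log^4r))$ tasks. This matches the lower bound when $2\le m\le\sqrt{rD}/\log^2r$. (3) We show that in this range, any procedure that justifies its choice by exhibiting a good basis loses a factor $\Omega((1+m/r)\log^4r)$ in the worst case.

## 2 Related Work

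**Function encoders:** The generalization bounds of Low et al. (2025) concern regression on a new task after the basis is fixed. They do not address how many tasks the selection step needs. Our lower bound applies to both of their algorithms and to any replacement for them.

**Shared representations:** Tripuraneni et al. (2021), Niu et al. (2024) and Cai et al. (2026) give rates for estimating a subspace shared by many tasks. For well-conditioned families, the threshold of Niu et al. is $rD/m+r^2D/m^2$ tasks, up to logarithms. Our Theorem 3 adapts their lower bound to bounded noiseless labels and oversized bases, and serves as a comparison. Tian et al. (2023) estimate the intrinsic dimension as part of learning the representation. Wang et al. (2025) prove a lower bound for testing a *given* representation on a task. These results do not determine the cost of deciding whether *some* small representation exists.

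**Spectrum estimation:** Kong and Valiant (2017) estimate covariance spectra from fully observed samples by the method of moments. The closest work to ours is Khetan and Oh (2017). They estimate a fixed Schatten $k$-norm of an incoherent $d\times d$ matrix of rank $r$ from $O(dr^{1-2/k})$ random entries, and use such estimates to approximate the spectrum. Their lower bounds concern structured sampling patterns, and they note the absence of a matching bound for random entries. Corollary 5 gives matching bounds for explained variance, including the logarithms. Related recent work treats linear sketches (Yang, 2026) and quantum states (Fanizza et al., 2026; Pelecanos et al., 2026; Bakshi et al., 2026). Moment-matched spectra and logarithmic savings also appear there, under different observation models.

**Proof techniques:** Pairing polynomial approximation with moment matching is classical (Lepski et al., 1999; Valiant and Valiant, 2011; Wu and Yang, 2016). Splitting each task into two independent halves is used by Kong et al. (2020) and Niu et al. (2024). The benefit of keeping a noisy matrix asymmetric appears in Chen et al. (2021) and Bordenave et al. (2023). Controlling a random matrix through the second moment of its characteristic polynomial follows Bordenave et al. (2022). We also use Lindeberg's replacement method and the high-temperature expansion of the Ising model. To these we add a determinant bound that holds for every signal matrix, and a replacement scheme that preserves the law of each label exactly. These two steps avoid any loss of $\log D$.

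## 3 Basis Selection as Spectrum Estimation

Let $\mu$ be the input distribution. Let $h:\mathcal X\to\mathbb R^D$ be a known feature map with $\mathbb E[h(x)h(x)^\top]=I$, which we call the *trunk*. One example is the frozen and whitened last hidden layer of a multi-headed network. Another is the *lookup trunk*, where $\mu$ is uniform on $\{1,\dots,D\}$ and $h(x)=\sqrt D\,e_x$. The lookup trunk spans every function on its domain, so lower bounds for it apply to every architecture.

A *task family* is a distribution over functions $f=\langle w,h\rangle$, with labels satisfying $|y|\le1$ and $\mathbb E[y\mid x,f]=f(x)$. In particular, $\|w\|\le1$. The family is *noiseless* if $y=f(x)$. We draw $N$ independent tasks and observe $m\ge2$ independent pairs $(x_{ji},y_{ji})$ from task $j$, with $x_{ji}\sim\mu$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K=\mathbb E[ww^\top]$, padded with zeros. Define

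$$T=\operatorname{tr}K,\qquad V_n=\sum_{i\le n}\lambda_i,\qquad R_n=T-V_n,\qquad \mathrm{CEV}_n=V_n/T.$$

The number of basis functions needed at threshold $\tau$ is $n_\tau=\min\{n:\mathrm{CEV}_n\ge\tau\}$.

For centered tasks, this is the population version of the criterion of Low et al., with coefficients taken in an orthonormal basis. Orthonormality makes the target well defined, since rescaling a basis changes the coefficient spectrum without changing the span. We do not subtract the mean task. All our hard families have mean zero, so this choice does not affect the lower bounds.

**Proposition 1.** *The least mean squared reconstruction error of any $n$ basis functions in $L^2(\mu)$ is $R_n$. If two random functions can be coupled with $\mathbb E\|f-g\|^2\le\eta$, their values of $\sqrt T$, $\sqrt{V_n}$ and $\sqrt{R_n}$ differ by at most $\sqrt\eta$.*

*Proof.* By Ky Fan's principle, $V_n=\max_P\mathbb E\|Pf\|^2$ and $R_n=\min_P\mathbb E\|f-Pf\|^2$, where $P$ ranges over orthogonal projections of rank at most $n$. The second claim follows from the triangle inequality for each $P$. ∎

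## 4 Estimating Explained Variance Without Training

Split each task's samples into two groups of size $m'=\lfloor m/2\rfloor$. Let $A,B\in\mathbb R^{N\times D}$ have rows

$$A_j=\frac1{m'\sqrt N}\sum_{i=1}^{m'}y_{ji}h(x_{ji}),\qquad B_j=\frac1{m'\sqrt N}\sum_{i=m'+1}^{2m'}y_{ji}h(x_{ji}).$$

Given the tasks, both matrices have mean $F$, whose rows are $w_j/\sqrt N$. Set $M=AB^\top$.

The key fact is that $\det(I+zM)$ estimates $\det(I+zFF^\top)$ without bias, and with small *relative* variance when $z>0$ is a small multiple of $\rho$. This holds for every spectrum, so large eigenvalues need no separate treatment. Differentiating the logarithm gives power sums of the transformed eigenvalues $u=z\lambda/(1+z\lambda)$. We convert these to tail sums through the identity

$$\sum_{i>n}u_i=\max_{t\ge0}\Big[\sum_i\min(u_i,t)-nt\Big].\tag{1}$$

For a decreasing nonnegative sequence, the bracket never exceeds the left side, and equality holds at $t=u_n$.

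For $t>0$, let $q_t$ be a best uniform approximation of degree at most $k$ to $u\mapsto\min(1,t/u)$ on $[0,1]$, where the value at $u=0$ is $1$.

---

**Algorithm 1: Determinant Estimate of Explained Variance**

**Require:** $N$ datasets, budget $r$, accuracy parameter $\eta$ with $1/\eta\in\mathbb N$

1. Form $M=AB^\top$ and $\hat T=\operatorname{tr}M$.
2. Set $k=\lceil(\log r)/30\rceil$ and $z_0=36r/(\eta^3k^2)$.
3. For $n=1,\dots,r$:
   - Set $s=\lfloor\log_2(r/n)\rfloor$, $z=2^{-s}z_0$ and $\hat U=zM(I+zM)^{-1}$.
   - Set $\hat R_n=z^{-1}\max_t\big[\operatorname{tr}(\hat Uq_t(\hat U))-nt\big]$, over $t\in\frac zn\{\eta,2\eta,\dots,1\}$.
4. Return $\widehat{\mathrm{CEV}}_n=1-\hat R_n/\hat T$ for $n\le r$. Return zeros if any step is undefined.

---

## 5 Determining the Number of Tasks

### 5.1 Upper Bound

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ and $\kappa\in(0,1]$, there is a constant $C$ with the following property. Let $r,m\ge2$ and*

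$$N\ge C\Big(r+\frac{r^2D}{m^2\log^4r}\Big).$$

*For every trunk and every task family with $T\ge\kappa$, with probability at least $1-\varepsilon$,*

$$\max_{1\le n\le r}\big|\widehat{\mathrm{CEV}}_n-\mathrm{CEV}_n\big|\le\varepsilon.$$

*Here Algorithm 1 is run with $\eta=1/\lceil16/(\varepsilon\kappa)\rceil$ and budget $\max(r,r_1)$, where $r_1$ depends only on $\eta$.*

The proof is in Appendix A. The theorem gives a selection rule with a finite-sample guarantee. Let $\hat n$ be the first $n$ with $\widehat{\mathrm{CEV}}_n\ge\tau+\varepsilon$. If $n_{\tau+2\varepsilon}\le r$, then $n_\tau\le\hat n\le n_{\tau+2\varepsilon}$ on the same event.

### 5.2 Lower Bound for Every Selection Rule

**Theorem 2.** *For every $\varepsilon\in(0,1/2)$, there are constants $c>0$ and $r_0$ with the following property. Let $r\ge r_0$, let $m$ and $D$ be arbitrary, and suppose*

$$N\le c\,\frac{r^2D}{m^2\log^4r}.$$

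*There are two priors over noiseless, mean-zero task families on the lookup trunk, all with $T\ge\varepsilon/480$, such that:*

1. *every family under the first prior has $\mathrm{CEV}_r\ge1-\varepsilon$;*
2. *every family under the second prior has $\mathrm{CEV}_n\le\varepsilon$ for all $n\le\varepsilon D/20$;*
3. *the two laws of the training data have total variation distance at most $\varepsilon$.*

The proof is in Appendix B. The theorem excludes even a rough choice of basis size. Every rule makes one of two errors on some family, with probability at least $(1-\varepsilon)/2$. Either it selects more than $\varepsilon D/20$ functions when $r$ suffice, or it selects so few that no basis of that size explains more than an $\varepsilon$ fraction of the variance. The ratio $D/r$ can be arbitrarily large.

### 5.3 Selecting Is Cheaper Than Learning

**Theorem 3.** *For every $\varepsilon\in(0,1/2)$, there is $c>0$ with the following property. Let $r\ge20/\varepsilon$ and*

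$$N\le cD\max\{r/m,\ r^2/m^2\}.$$

*Consider any algorithm that returns at most $\varepsilon D/20$ basis functions on the lookup domain. There is a noiseless, mean-zero family with $T\ge\varepsilon/480$ and $\mathrm{CEV}_r\ge1-\varepsilon$ on which the returned span explains, in expectation, at most an $\varepsilon$ fraction of the variance.*

The proof is in Appendix C. This threshold exceeds that of Theorem 2 by a factor of order $(1+m/r)\log^4r$. It constrains procedures that must produce a good basis. It does not say that every statistic of a poorly trained encoder is uninformative.

### 5.4 Matching Rates

Fix $\varepsilon\le1/10$ and $\kappa\le\varepsilon/960$. Constants in this subsection depend only on these two numbers, and $r$ is sufficiently large.

**Corollary 4.** *Let $D\ge20r/\varepsilon$ and $2\le m\le\sqrt{rD}/\log^2r$. Estimating $\mathrm{CEV}_r$ within $\varepsilon$ with probability $1-\varepsilon$, for all trunks and all families with $T\ge\kappa$, takes $\Theta(r^2D/(m^2\log^4r))$ tasks.*

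The same arguments apply when the training functions themselves are the object of interest.

**Corollary 5.** *Let $N,D\ge Cr$ for a large constant $C$. Consider matrices in $[-1,1]^{N\times D}$ with mean squared entry at least $\kappa$, observed at $m\ge2$ independent uniform positions in each row. The fraction of the squared Frobenius norm carried by the top $r$ singular values can be estimated within $\varepsilon$, with probability $1-\varepsilon$ for every such matrix, if*

$$Nm\ge C\,r\sqrt{ND}/\log^2r.$$

*This is impossible if $Nm\le c\,r\sqrt{ND}/\log^2r$.*

Both corollaries are proved in Appendix D.

## 6 Conclusion & Future Work

At fixed accuracy and in the range of Corollary 4, estimating explained variance costs $\Theta(r^2D/(m^2\log^4r))$ tasks. A selection rule can therefore need much less data than basis learning, and Theorem 2 gives the limit of that saving.

Several questions remain. Our constants are large, and we do not determine their dependence on $\varepsilon$. We do not claim that the additive term $r$ in Theorem 1 is optimal. That term dominates for densely sampled tasks, such as the polynomial benchmark of Low et al. The compact families in Theorem 2 are only approximately $r$-dimensional, so testing exact dimension may be easier. Finally, the upper bound assumes a fixed trunk.

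## 7 Reproducibility Statement

The results are theoretical and use no numerical computation. The appendices contain all proofs. Logarithms are natural unless a base is shown.

## A Proof of Theorem 1

We begin with three lemmas. In the first two, all probabilities are conditional on the tasks. The $2N$ rows of $A$ and $B$ are then independent. Since $\operatorname{Cov}(yh)\preceq\mathbb E[y^2hh^\top]\preceq I$, each row has covariance at most $\nu I$, where

$$\nu=\frac1{Nm'},\qquad \nu\sqrt{ND}\le\frac3\rho.\tag{2}$$

**Lemma 6.** *If $\operatorname{Re}z\ge0$ and $|z|\le\rho/24$, then*

$$\mathbb E\left|\frac{\det(I+zAB^\top)}{\det(I+zFF^\top)}-1\right|^2\le\frac{24|z|}\rho.$$

*Proof.* The numerator is affine in each row of $A$ and each row of $B$, so the ratio has mean one. It remains to bound its second moment.

For an affine function of a real random vector, the second absolute moment depends only on the vector's mean and covariance, and is increasing in the covariance. We may therefore replace the rows, one at a time, by Gaussians with the same means and covariance $\nu I$. Write

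$$\det(I+zAB^\top)=\det\begin{pmatrix}I_N&\sqrt zA\\-\sqrt zB^\top&I_D\end{pmatrix},$$

and let $X_0$ be the mean of this block matrix. Adding independent centered entries to the diagonal blocks preserves the conditional mean of the determinant. By Jensen's inequality, it can only increase the second moment. Hence it suffices to consider

$$X=X_0+\sqrt z\,\Omega^{1/2}G\,\Omega^{1/2}.$$

Here $G$ has independent standard Gaussian entries, and $\Omega=\operatorname{diag}(d_i)$ is positive, with $d_i^2=\nu\sqrt{D/N}$ on the first $N$ coordinates and $d_i^2=\nu\sqrt{N/D}$ on the others. This gives $d_id_j=\nu$ in the off-diagonal blocks, as required, and $\sum_id_i^2=2\nu\sqrt{ND}$.

We have $X_0=I+\sqrt zS$ with $S$ real and skew-symmetric. Thus $X_0$ is normal, with eigenvalues $1+\mathrm it\sqrt z$ for real $t$. Since $|\arg\sqrt z|\le\pi/4$, these have modulus at least $1/\sqrt2$. Every row and column of $X_0^{-1}$ therefore has squared norm at most $2$. For $W=\sqrt z\,\Omega^{1/2}X_0^{-1}\Omega^{1/2}$, we obtain

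$$\|W\|_F^2\le|z|\sum_{i,j}\frac{d_i^2+d_j^2}2\,|(X_0^{-1})_{ij}|^2\le4|z|\nu\sqrt{ND}\le\frac{12|z|}\rho\le\frac12.$$

By the principal minor expansion and Cauchy–Binet,

$$\frac{\det X}{\det X_0}=\det(I+WG)=\sum_{|\mathcal I|=|\mathcal J|}\det W_{\mathcal I,\mathcal J}\det G_{\mathcal J,\mathcal I}.$$

Distinct minors of $G$ are orthogonal in $L^2$, and a minor of order $\ell$ has second moment $\ell!$. Let $e_\ell$ denote the elementary symmetric polynomial of the eigenvalues. Then

$$\mathbb E|\det(I+WG)|^2=\sum_{\ell\ge0}\ell!\,e_\ell(WW^*)\le\sum_{\ell\ge0}\|W\|_F^{2\ell}\le1+\frac{24|z|}\rho.\qquad∎$$

For integers $s\ge0$, let $z_s=2^{-s}z_0$ and

$$\hat U_s=z_sM(I+z_sM)^{-1},\qquad U_s=z_sFF^\top(I+z_sFF^\top)^{-1}.$$

**Lemma 7.** *Suppose $z_0\le\rho/48$. With probability at least $1-2700z_0/\rho$, every $\hat U_s$ exists and*

$$|\operatorname{tr}\hat U_s^\ell-\operatorname{tr}U_s^\ell|\le\ell\,2^{\ell-s/4}\qquad\text{for all }s\ge0,\ \ell\ge1.$$

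*Proof.* Let $Q_s(\zeta)$ be the ratio in Lemma 6 at $z=z_s(1-\zeta)$. It is analytic near the closed unit disk, on which $\operatorname{Re}z\ge0$ and $|z|\le2z_s$. For the normalized $L^2$ norm on the unit circle, Lemma 6 gives $\mathbb E\|Q_s-1\|^2\le48z_s/\rho$. By Markov's inequality, $\|Q_s-1\|\le2^{-s/4}/4$ for all $s$, except with probability at most

$$768\,\frac{z_0}\rho\sum_{s\ge0}2^{-s/2}\le2700\,\frac{z_0}\rho.$$

On this event, Cauchy–Schwarz applied to the Taylor series gives $|Q_s(\zeta)-1|\le2^{-s/4}/2$ for $|\zeta|\le1/2$. In particular $Q_s(0)\ne0$, so $\hat U_s$ exists. Also $|\log Q_s|\le2^{-s/4}$ on this smaller disk. Since

$$Q_s(\zeta)=Q_s(0)\frac{\det(I-\zeta\hat U_s)}{\det(I-\zeta U_s)},$$

the coefficient of $\zeta^\ell$ in $\log Q_s$ is $(\operatorname{tr}U_s^\ell-\operatorname{tr}\hat U_s^\ell)/\ell$. Cauchy's estimate completes the proof. ∎

**Lemma 8.** *If $\eta\le1$ and $t\ge36/(\eta k)^2$, then $q_t$ has uniform error at most $\eta$. Each of its coefficients has modulus at most $2\cdot6^k$.*

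*Proof.* Jackson's theorem states that a $\Lambda$-Lipschitz function on $[-1,1]$ is within $6\Lambda/d$ of a polynomial of degree at most $d$. Apply it with $d=2k$ to $x\mapsto\min(1,t/x^2)$, which is even and $2/\sqrt t$-Lipschitz. Take the even part of the polynomial and substitute $u=x^2$. The error is at most $6/(k\sqrt t)\le\eta$.

It follows that $|q_t|\le2$ on $[0,1]$. For $|u|=1$, the point $2u-1$ lies within the ellipse with foci $\pm1$ and semi-major axis $3$. Bernstein's growth inequality on this ellipse gives $|q_t(u)|\le2(3+2\sqrt2)^k\le2\cdot6^k$. Cauchy's estimate bounds the coefficients. ∎

*Proof of Theorem 1.* By enlarging $C$, we may assume $r\ge r_1$. The hypothesis gives $\rho\ge\sqrt C\,r/\log^2r$. For large $C$, the event of Lemma 7 therefore has probability at least $1-\varepsilon/3$. Work on that event. A bar denotes a quantity computed from $\bar K=F^\top F$ in place of $K$. Note that $\bar T\le1$.

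Fix $n\le r$, and take $s$ and $z$ from Algorithm 1. For large $r_1$,

$$\frac{36}{\eta^3k^2}\le\frac zn\le\frac{72}{\eta^3k^2}\le\eta.$$

Thus Lemma 8 applies at every grid point. The nonzero eigenvalues of $U_s$ are the nonzero values of $u_i=z\bar\lambda_i/(1+z\bar\lambda_i)$, and $\sum_iu_i\le z$. There are four errors in $\hat R_n$.

*Estimation.* By Lemmas 7 and 8, together with $2^s\le r$ and $12^k\le12r^{1/12}$,

$$\frac1z\big|\operatorname{tr}\hat U_sq_t(\hat U_s)-\operatorname{tr}U_sq_t(U_s)\big|\le\frac{8(k+1)12^k\,2^{3s/4}}{z_0}=O(k^3r^{-1/6}).$$

This is at most $\eta$ for large $r_1$.

*Approximation.* Lemma 8 gives $z^{-1}|\operatorname{tr}U_sq_t(U_s)-\sum_i\min(u_i,t)|\le\eta$.

*Discretization.* The maximum in (1) is attained at $u_n\le z/n$. Rounding this point up to the grid lowers the bracket by at most $\eta z$.

*Transformation.* Since $\bar\lambda_i\le1/n$ for $i>n$,

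$$0\le\bar R_n-z^{-1}\sum_{i>n}u_i\le z\sum_{i>n}\bar\lambda_i^2\le z/n\le\eta.$$

Together, these give $|\hat R_n-\bar R_n|\le4\eta$ for all $n\le r$.

Next, $\hat T=\sum_j\langle A_j,B_j\rangle$ has conditional mean $\bar T$. By (2), its conditional variance is at most $2\nu\bar T+\nu^2ND\le6/\rho+9/\rho^2$. For large $C$, we get $|\hat T-\bar T|\le\eta$ with probability at least $1-\varepsilon/3$.

Finally, we average over the tasks. Since $\|w_j\|\le1$,

$$\mathbb E(\bar T-T)^2\le\frac1N,\qquad \mathbb E\max_{n\le r}(\bar V_n-V_n)^2\le r\,\mathbb E\|\bar K-K\|_F^2\le\frac rN.\tag{3}$$

As $N\ge Cr$, both deviations are at most $\eta$ with probability at least $1-\varepsilon/3$. On the intersection of the three events, $|\hat R_n-R_n|\le6\eta$, $|\hat T-T|\le2\eta$ and $\hat T\ge\kappa/2$. Therefore

$$\Big|\frac{\hat R_n}{\hat T}-\frac{R_n}T\Big|\le\frac{|\hat R_n-R_n|+|\hat T-T|}{\hat T}\le\frac{16\eta}\kappa\le\varepsilon.\qquad∎$$

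## B Proof of Theorem 2

Throughout this appendix, set

$$\eta=\varepsilon/20,\qquad k=3\lceil\log_2r\rceil,\qquad L=\lceil k/\eta\rceil,\qquad\alpha^2=L^2/(\eta r).$$

We take $r$ large enough, depending only on $\varepsilon$, that $\alpha\le1$. All $o(1)$ terms refer to $r\to\infty$ and are uniform in $N$, $m$ and $D$.

Each task will be a sum of many small random signs. Some sign patterns are shared across tasks, and the others are drawn afresh. Sharing a pattern changes the spectrum but preserves the law of every individual label. The data can detect sharing only through cycles in the graph of observations, and moment matching nearly cancels the contribution of the short cycles.

### B.1 Matching Moments

**Lemma 9.** *For $1\le i<2L$, there are amplitudes $\sigma_i>0$ with $\sigma_i^2\le L^2/r$, and sub-probability vectors $\pi^0,\pi^1$, such that*

$$r\sum_i\pi_i^0\sigma_i^2=1,\qquad r\sum_i\pi_i^1\sigma_i^2\le\eta,\qquad\sum_i(\pi_i^0-\pi_i^1)\sigma_i^{2\ell}=0\quad(2\le\ell\le k+1).$$

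*Proof.* Let $d=L-k$, and consider the Fejér kernel

$$J(\theta)=\Big(\frac{\sin d\theta}{d\sin\theta}\Big)^2=\frac1{d^2}\sum_{|j|<d}(d-|j|)e^{2\mathrm ij\theta}.$$

For $0\le i<2L$, put $\theta_i=\pi i/(2L)$ and $\omega_i=(d/L)J(\theta_i)$. If $0\le\ell\le k$, then $J(\theta)\sin^{2\ell}\theta$ is a trigonometric polynomial in $2\theta$ of degree less than $L$. Its averages over the odd nodes and over the even nodes both equal its mean. Hence $\sum\omega_i\sin^{2\ell}\theta_i$ is the same over odd and even $i$, and both sums equal one when $\ell=0$. The node $\theta_0=0$ has weight $1-k/L\ge1-\eta$.

For $i\ge1$, set $\sigma_i^2=(L^2/r)\sin^2\theta_i$. Then $r\sigma_i^2\ge1$. Let $\pi_i^0=\omega_i/(r\sigma_i^2)$ for odd $i$ and $\pi_i^1=\omega_i/(r\sigma_i^2)$ for even $i$. Set all other entries to zero. These vectors have the stated properties. ∎

A *draw* from $\pi^b$ returns type $i$ with probability $\pi_i^b$, and returns nothing with the remaining probability.

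### B.2 Replacing One Component

Let $Z$ be standard Gaussian, and let $s_1,\dots,s_{2L-1}$ be uniform signs, all independent. Define

$$\xi=\sqrt\eta\,Z+\sum_i\sigma_is_i,\qquad\beta_i(\xi)=\mathbb E[s_i\mid\xi].$$

Then $\mathbb E\beta_i=0$. By Bayes' rule, the law of $\xi$ given $s_i=\pm1$ has density $1\pm\beta_i$ with respect to the law of $\xi$. Norms below are $L^2$ norms for this law or its products.

**Lemma 10.** *Let $\Gamma_e=\|\sum_i(\pi_i^0-\pi_i^1)\beta_i^{\otimes e}\|$. Then $\Gamma_e\le2(2\alpha)^e$ for every $e\ge1$. For even $e$ with $4\le e\le2k/3$, we have $\Gamma_e\le C_0e\alpha^4(2\alpha)^e$, where $C_0$ is absolute.*

*Proof.* Let $a=a_i=\sigma_i/\sqrt\eta\le\alpha$ and $X=Z+as_i$. Put $t=\mathbb E[s_i\mid X]=\tanh(aX)$. The variable $\xi$ is $\sqrt\eta X$ plus a term independent of $(Z,s_i)$. Thus $\beta_i=\mathbb E[t\mid\xi]$, and $\|\beta_i\|\le a\sqrt{1+a^2}\le2\alpha$. This proves the first bound.

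Define $\tilde\beta_i=\mathbb E[aZ-\frac{a^3}3(Z^3-3Z)\mid\xi]$. Its norm is at most $(a^2+2a^6/3)^{1/2}\le2\alpha$. Substituting $Z=X-as_i$ gives

$$\begin{aligned}\mathbb E\Big[s_i-aZ+\frac{a^3}3(Z^3-3Z)\,\Big|\,X\Big]={}&\Big(t-aX+\frac{a^3X^3}3\Big)+a^2(t-aX)\\&-a^4t(X^2-1)+a^5X-\frac{a^6t}3.\end{aligned}$$

For all real $x$, we have $|\tanh x|\le|x|$, $|\tanh x-x|\le|x|^3$ and $|\tanh x-x+x^3/3|\le|x|^5$. Each term on the right therefore has $L^2$ norm $O(a^5)$. Conditioning on $\xi$ yields $\|\beta_i-\tilde\beta_i\|\le C_0\alpha^5$.

We can write $\tilde\beta_i=a_i\varphi_1+a_i^3\varphi_3$, where $\varphi_1$ and $\varphi_3$ do not depend on $i$. For even $e$, the tensor $\tilde\beta_i^{\otimes e}$ is then a combination of the powers $\sigma_i^{2\ell}$ with $e/2\le\ell\le3e/2$, whose coefficients do not depend on $i$. In the stated range, Lemma 9 gives $\sum_i(\pi_i^0-\pi_i^1)\tilde\beta_i^{\otimes e}=0$. Replacing tensor factors one at a time gives

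$$\|\beta_i^{\otimes e}-\tilde\beta_i^{\otimes e}\|\le eC_0\alpha^5(2\alpha)^{e-1}.$$

The second bound follows because $\sum_i|\pi_i^0-\pi_i^1|\le2$. ∎

Now consider the following experiment. Start with an $N\times D$ array $W$ of independent copies of $\xi$, and make one draw from $\pi^b$. If it returns type $i$, replace the sign $s_i$ in every entry $(j,x)$ by $c_j\psi(x)$, where the $c_j$ and $\psi(x)$ are independent uniform signs. Reveal $m$ independent uniform positions in each row, together with their entries. Call the resulting law $P^b$.

**Lemma 11.** *If $16\alpha^2\rho\le1$, then $\mathrm{TV}(P^0,P^1)\le C_1\alpha^4$ for an absolute constant $C_1$.*

*Proof.* Let $\mathcal G$ be the simple bipartite graph of revealed pairs $(j,x)$. Condition on the revealed positions, and use independent copies of $\xi$ on $\mathcal G$ as the reference law. Given type $i$, the likelihood ratio is

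$$\mathbb E_{c,\psi}\prod_{(j,x)\in\mathcal G}\big(1+c_j\psi(x)\beta_i(W_{jx})\big)=\sum_{\substack{H\subseteq\mathcal G\\H\text{ even}}}\ \prod_{(j,x)\in H}\beta_i(W_{jx}).$$

An edge set is *even* if all its vertex degrees are even. A nonempty even set in a simple bipartite graph has an even number of edges, and at least four.

The empty set contributes one under both mixtures. Terms for different sets $H$ are orthogonal, including across types, because each $\beta_i$ has mean zero. By Cauchy–Schwarz,

$$4\,\mathrm{TV}(P^0,P^1)^2\le\sum_{e\ge4,\ e\text{ even}}\mathcal N_e\,\Gamma_e^2,$$

where $\mathcal N_e$ is the expected number of even subsets of $\mathcal G$ with $e$ edges.

In the complete bipartite graph, the number of such sets is at most

$$\frac1{e!}\,\mathbb E\Big(\sum_{j,x}c_j\psi(x)\Big)^e\le\frac{((e-1)!!)^2}{e!}(ND)^{e/2}\le(ND)^{e/2}.$$

A union bound over the samples that reveal each edge shows that a given set lies in $\mathcal G$ with probability at most $(m/D)^e$. Hence $\mathcal N_e\le\rho^e$. Since $4\alpha^2\rho\le1/4$, Lemma 10 gives

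$$4\,\mathrm{TV}(P^0,P^1)^2\le C_0^2\alpha^8\sum_ee^24^{-e}+4\sum_{e>2k/3}4^{-e}=O(\alpha^8+r^{-4}).$$

Finally, $r^{-4}\le\alpha^8$. ∎

### B.3 The Two Priors

*Proof of Theorem 2.* Since $L=O(\eta^{-1}\log r)$, we can choose $c$ so that the hypothesis on $N$ implies $16\alpha^2\rho\le1$.

**Construction.** Create $n_i=\lceil r(\pi_i^0+\pi_i^1)+r^{2/3}\rceil$ *slots* of each type $i$. A slot $a$ has the amplitude of its type, written $\sigma_a$. The slots are the same under both priors. For large $r$, their total variance satisfies

$$1\le S:=\sum_in_i\sigma_i^2\le1+\eta+2L^3(r^{2/3}+1)/r\le1+2\eta.$$

Under prior $b\in\{0,1\}$, make $r$ independent draws from $\pi^b$. Each draw of type $i$ activates one unused slot of that type, if any remains. Give each active slot an independent uniform function $\psi_a:\{1,\dots,D\}\to\{\pm1\}$. These choices define a task family.

To sample a task from this family, set

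$$g(x)=\sqrt\eta\,Z(x)+\sum_{a\text{ active}}\sigma_ac_a\psi_a(x)+\sum_{a\text{ inactive}}\sigma_as_a(x).\tag{4}$$

The standard Gaussians $Z(x)$ and the uniform signs $c_a$ and $s_a(x)$ are independent, and are drawn afresh for every task. Let $Y^2=12/\eta$. The task $f$ is obtained by clipping $g$ to $[-Y,Y]$ and dividing by $Y$. Its labels are exactly $y=f(x)$. By symmetry, the family has mean zero.

**Spectra.** Consider at most $r$ independent draws, each from either $\pi^0$ or $\pi^1$. By Hoeffding's inequality,

$$\mathbb P(\text{some type }i\text{ is drawn at least }n_i\text{ times})\le2Le^{-2r^{1/3}}.\tag{5}$$

Let $S_{\rm act}$ be the total variance of the active slots. Outside the event in (5), it equals a sum of $r$ independent terms in $[0,L^2/r]$. By Lemma 9 and Chebyshev's inequality, with probability $1-o(1)$,

$$S_{\rm act}\ge1-\eta\ \text{ under prior }0,\qquad S_{\rm act}\le2\eta\ \text{ under prior }1.\tag{6}$$

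Before clipping, the second moment matrix is

$$K(g)=\frac1D\Big[\sum_{a\text{ active}}\sigma_a^2\psi_a\psi_a^\top+(\eta+S-S_{\rm act})I\Big],$$

so $T(g)=\eta+S\in[1,2]$. Suppose (6) holds. Under prior $0$, the first term has rank at most $r$, which gives $R_r(g)\le\eta+S-S_{\rm act}\le4\eta$. Under prior $1$, every $n\le\eta D$ satisfies $V_n(g)\le S_{\rm act}+2n/D\le4\eta$.

For each family and each $x$, we have $\mathbb Eg(x)^4\le3T(g)^2\le12$. Therefore $\mathbb E\|g-Yf\|^2\le12/Y^2=\eta$. By Proposition 1, $T(Yf)\ge(1-\sqrt\eta)^2\ge1/2$, and each bound of $4\eta$ above becomes at most $9\eta$ for $Yf$. It follows that $T(f)\ge\eta/24=\varepsilon/480$. Since $18\eta\le\varepsilon$, claims 1 and 2 hold whenever (6) does.

**Indistinguishability.** Change the $r$ draws from $\pi^0$ to $\pi^1$ one at a time. The law of the data depends on the draws only through the number of active slots of each type.

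At one step, condition on the other $r-1$ draws. Except with the probability in (5), they leave an unused slot of every type. Reserve one such slot per type, and let the remaining draw activate the reserved slot of its type. Then (4) decomposes as

$$g_j(x)=W_{jx}+W'_{jx}.$$

Here $W$ consists of the Gaussian term and the reserved slots, and is exactly the array of Lemma 11. The array $W'$ contains all other slots. It is independent of $W$ and of the inputs, and its law is the same before and after the step. Adding $W'$, clipping and rescaling cannot increase total variation.

Summing over the $r$ steps bounds the distance between the two data laws by

$$r\big(C_1\alpha^4+2Le^{-2r^{1/3}}\big)=\frac{C_1L^4}{\eta^2r}+2rLe^{-2r^{1/3}}=o(1).$$

Finally, condition each prior on its event in (6). This changes each data law by $o(1)$, so claim 3 holds for large $r_0$. ∎

## C Proof of Theorem 3

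Let $\eta=\varepsilon/20$ and $c=\eta^3/16$. Draw independent uniform sign functions $\psi_1,\dots,\psi_r$. Generate tasks by clipping and rescaling

$$g(x)=\sqrt\eta\,Z(x)+r^{-1/2}\sum_{a=1}^rc_a\psi_a(x)$$

as in Appendix B.3. Here $T(g)=1+\eta$ and $R_r(g)\le\eta$. The same clipping argument gives $T(Yf)\ge1/2$, $T(f)\ge\varepsilon/480$ and $\mathrm{CEV}_r\ge1-\varepsilon$.

Fix $a$ and condition on the inputs. The labels are obtained, using independent randomness, from the revealed entries of

$$W_{jx}=\sqrt\eta\,Z_j(x)+r^{-1/2}c_{ja}\psi_a(x).$$

Let $\beta$ be the conditional mean of the sign $c_{ja}\psi_a(x)$ given the single entry $W_{jx}$. As in Lemma 10, $\gamma:=\|\beta\|^2\le2/(\eta r)$.

Given $\psi_a$, the rows of $W$ are independent. Consider a row with $d\le m$ distinct revealed entries. Its likelihood ratio against the product of its marginals has second moment

$$\tfrac12\big[(1+\gamma)^d+(1-\gamma)^d\big]\le\cosh(m\gamma).$$

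The product law does not depend on $\psi_a$, and KL divergence is at most the logarithm of this second moment. The mutual information $I_a$ between $\psi_a$ and the data therefore satisfies

$$I_a\le N\log\cosh(m\gamma)\le N\min(m\gamma,m^2\gamma^2)\le\eta D/4.$$

Let $\hat P$ be the projection onto the returned span, which has rank at most $\eta D$. For a fixed projection $P$ of such rank, a uniform sign vector $\psi$, and an independent standard Gaussian vector $G$,

$$\mathbb Ee^{\psi^\top P\psi/4}=\mathbb Ee^{\langle PG,\psi\rangle/\sqrt2}\le\mathbb Ee^{\|PG\|^2/4}\le2^{\eta D/2}.$$

The Donsker–Varadhan inequality states that $\mathbb E_Q\phi\le\mathrm{KL}(Q\|Q')+\log\mathbb E_{Q'}e^\phi$. Apply it to the joint law of $(\psi_a,\hat P)$ and the product of its marginals. This gives $\mathbb E[\psi_a^\top\hat P\psi_a]\le4I_a+2\eta D\le3\eta D$. Consequently,

$$\mathbb E\operatorname{tr}(\hat PK(g))\le\frac1{rD}\sum_a\mathbb E[\psi_a^\top\hat P\psi_a]+\eta^2\le4\eta.$$

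By the triangle inequality in $L^2$, we have $\mathbb E\operatorname{tr}(\hat PK(Yf))\le9\eta$. Since $T(Yf)\ge1/2$, the expected explained fraction is at most $18\eta\le\varepsilon$. This is an average over $\psi_1,\dots,\psi_r$, so the bound holds for some fixed choice. ∎

## D Proofs of the Corollaries

*Proof of Corollary 4.* The restriction on $m$ makes the second term in Theorem 1 at least $r$, which gives the upper bound. For the lower bound, $r\le\varepsilon D/20$, so $\mathrm{CEV}_r$ is at least $1-\varepsilon$ under one prior of Theorem 2 and at most $\varepsilon$ under the other. Comparing an accurate estimate with $1/2$ would give a test whose two error probabilities sum to at most $2\varepsilon$. Theorem 2 forces this sum to be at least $1-\varepsilon$. ∎

*Proof of Corollary 5.* View the rows as tasks on the lookup trunk. The target is $\bar V_r/\bar T$, and $\rho=Nm/\sqrt{ND}$. The proof of Theorem 1 before (3) is conditional on the tasks and uses only $\rho\ge C'r/\log^2r$. It gives $|\hat R_r-\bar R_r|\le4\eta$ and $|\hat T-\bar T|\le\eta$, which proves the upper bound.

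For the lower bound, generate the rows from the priors of Theorem 2. If $N,D\ge Cr$ with $C$ large, (3) shows that $\bar T\ge\varepsilon/960$ and $|\bar V_r/\bar T-\mathrm{CEV}_r|\le\varepsilon$ with probability at least $1-\varepsilon$. Comparing an accurate estimate with $1/2$ would then give a test whose error probabilities sum to at most $4\varepsilon<1-\varepsilon$. This contradicts Theorem 2. ∎
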